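# Power Spectrum Minimizers in Statistical Component Separation by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical component separation looks for a signal whose statistics, once noise is added, match those of an observation. The main analytical result of Régaldo-Saint Blancard and Eickenberg (2024) gives all global minimizers of the associated loss for a power spectrum coefficient. In this work, we prove it by completing a single square. Up to a constant, the loss is a sum of two nonnegative terms that can be minimized simultaneously, so no derivative, compactness argument or list of critical points is needed. The proof holds for any symmetric white noise with a finite fourth moment. We then turn to overlapping passbands. We show that the extension stated in the same paper fails in dimension two, and we obtain a corrected statement, under weaker assumptions, by the same device.

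## 1 Introduction

We revisit the theory of *statistical component separation*, a family of methods that estimate chosen statistics of a signal from a contaminated observation. These methods were developed for maps of interstellar dust (Régaldo-Saint Blancard et al., 2021; Delouis et al., 2022) and remain in use there (Tsouros et al., 2026). Régaldo-Saint Blancard and Eickenberg (2024), hereafter RE, analyzed them for linear and quadratic statistics.

**Problem.** Let $y=x_0+\epsilon_0\in\mathbb R^M$ be a fixed observation, let $\epsilon$ be a random vector with the law of the noise $\epsilon_0$, and let $\phi:\mathbb R^M\to\mathbb R^K$ be a *representation*. The method estimates $\phi(x_0)$ by evaluating $\phi$ at a minimizer of

$$\mathcal L(x)=\mathbb E\big[\|\phi(x+\epsilon)-\phi(y)\|^2\big].\tag{1}$$

Prop. 2.3 of RE determines every global minimizer for $\phi(x)=\|Ax\|^2$, with $A$ injective and Gaussian white noise. Our goal is a simpler proof of this full statement. We also examine its extension to several coefficients, Prop. 2.4 in the appendix of RE.

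**Related work.** The only earlier proof we know is that of RE. It expands the loss, proves coercivity, computes the gradient, classifies its zeros and compares the critical values. We keep only the expansion, which we rederive in the bias–variance form that RE use for another purpose in their App. E.

The remaining ideas are classical in optimization. Unconstrained functionals minimized by extremal eigenvectors were studied by Auchmuty (1989), and Kim (2016) shows for one such functional that local minimizers are global. For overlapping passbands, we use the correspondence between squared variables and nonnegativity constraints (see Ding and Wright, 2023), and the duality between nonnegative quadratic programs and least-norm problems (Dorn, 1960; Lawson and Hanson, 1974). Our proofs invoke no result from these works or from RE.

**Outline.** Sect. 2 treats a single power spectrum coefficient, which is the main result. Sect. 3 treats overlapping passbands and gives the counterexample, and Sect. 4 concludes. Complete proofs are in App. A.

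**Notations.** All vectors and matrices are real. We write $x\cdot x'$ for the dot product, $\|x\|$ for the Euclidean norm, $\mathrm{sp}(S)$ for the spectrum of $S$, and $B^+$ for the Moore–Penrose inverse of $B$. The noise-corrected statistic is

$$b=\phi(y)-\mathbb E[\phi(\epsilon)].$$

Throughout, the noise is *symmetric and white*: $\epsilon$ and $-\epsilon$ have the same law, $\mathbb E[\epsilon\epsilon^T]=\sigma^2I_M$ with $\sigma>0$, and $\mathbb E[\|\epsilon\|^4]<\infty$. This includes $\mathcal N(0,\sigma^2I_M)$.

## 2 Power Spectrum Representation $\phi(x)=\|Ax\|^2$ leads to the lowest eigenspace

We begin with one coefficient, where $A$ represents a filter restricted to its passband.

**Proposition 2.1** (RE, Prop. 2.3). *Let $\phi(x)=\|Ax\|^2$ with $A$ injective. Let $\lambda$ be the smallest eigenvalue of $S=A^TA$, and set $t=b-2\sigma^2\lambda$. The global minimizers of $\mathcal L$ are exactly the vectors $x$ such that*

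$$Sx=\lambda x\qquad\text{and}\qquad\|Ax\|^2=\max(t,0).$$

The proof, given in App. A.1, consists in checking the identity

$$\mathcal L(x)=\big(\|Ax\|^2-t\big)^2+4\sigma^2\,x^TS(S-\lambda I_M)x+\text{constant}.\tag{2}$$

The first term fixes the amplitude of $x$. The second puts $x$ in the lowest eigenspace, where it vanishes at every amplitude. The two requirements are therefore compatible.

RE phrase the result in terms of the set $\{\mu\in\mathrm{sp}(S):b-2\sigma^2\mu\ge0\}$. This set is empty exactly when $t<0$, and then the only minimizer is $0$. Otherwise its smallest element is $\lambda$, and the minimizers are the vectors of the corresponding eigenspace with $\|Ax\|^2=b-2\sigma^2\lambda$. These are the two cases of their statement. Taking $M=1$ and $A=1$ gives $t=y^2-3\sigma^2$, which recovers their `sqrt`-thresholding rule (RE, Prop. 2.2).

The lowest eigenspace appears for a statistical reason. Signals of equal power $\|Ax\|^2$ give the same mean for $\phi(x+\epsilon)$, and those in the lowest eigenspace give the smallest variance.

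## 3 Overlapping Passbands

We now take $\phi(x)=(\|A_1x\|^2,\dots,\|A_Kx\|^2)$, where the matrices $S_j=A_j^TA_j$ share an orthonormal eigenbasis $(e_1,\dots,e_M)$. We write $x_i=x\cdot e_i$ and $S_je_i=\lambda_{ij}e_i$. The matrix $\Lambda=(\lambda_{ij})$ has rows $\ell_1,\dots,\ell_M\in[0,\infty)^K$, and we set

$$\Delta_i=\ell_i\cdot b-2\sigma^2\|\ell_i\|^2 .$$

Our only further assumption is that no $\ell_i$ is zero. For convolution filters, this says that the passbands cover Fourier space. RE assume more: each $A_j$ is injective, $\Lambda$ has rank $K$, and all its $K\times K$ submatrices are invertible.

### 3.1 A Least-Norm Problem

The scalar $\max(t,0)$ of Prop. 2.1 is the point of $[t,\infty)$ closest to the origin. With several coefficients, this half-line becomes a polyhedron.

**Proposition 3.1.** *The set $\mathcal P=\{z\in\mathbb R^K:\ell_i\cdot z\ge\Delta_i\text{ for all }i\}$ has a unique point $z^*$ of least norm. The loss $\mathcal L$ attains its minimum, and its global minimizers are exactly the vectors $x$ such that*

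$$\phi(x)=z^*\qquad\text{and}\qquad x_i=0\ \text{ whenever }\ \ell_i\cdot z^*>\Delta_i .$$

*Every local minimizer is global.*

We prove this in App. A.2.1. In particular, all minimizers give the same estimate $z^*$ of $\phi(x_0)$, and this estimate solves a convex quadratic program in $K$ variables.

### 3.2 The Pseudoinverse Formula

For $\Xi\subset\{1,\dots,M\}$, let $\Lambda_\Xi$ and $\Delta_\Xi$ consist of the rows indexed by $\Xi$. We define

$$z_\Xi=\Lambda_\Xi^+\Delta_\Xi,\qquad X_\Xi=\{x\in\mathrm{span}(e_i)_{i\in\Xi}:\phi(x)=z_\Xi\},$$

with $z_\emptyset=0$ and $X_\emptyset=\{0\}$. According to Prop. 2.4 of RE, the minimizers are the elements of the sets $X_\Xi$ for which $\Xi$ maximizes $\|z_\Xi\|$ over

$$\Gamma=\{\Xi:\text{all entries of }z_\Xi\text{ are nonnegative}\}.$$

This is false as stated, because a nonnegative vector need not be the power spectrum of a signal.

**Counterexample.** Take $M=K=2$, standard Gaussian noise, and

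$$A_1=\mathrm{diag}(\sqrt2,1),\qquad A_2=\mathrm{diag}(1,\sqrt2),\qquad y=(3,0).$$

Then $\ell_1=(2,1)$ and $\ell_2=(1,2)$, so all the assumptions of RE hold. We have $b=(18,9)-(3,3)=(15,6)$ and $\Delta=(26,17)$, which gives:

| $\Xi$ | $z_\Xi$ | squared norm |
|---|---|---|
| $\{1\}$ | $(52/5,\ 26/5)$ | $676/5=135.2$ |
| $\{2\}$ | $(17/5,\ 34/5)$ | $289/5=57.8$ |
| $\{1,2\}$ | $(35/3,\ 8/3)$ | $1289/9>143$ |

The rule selects $\Xi=\{1,2\}$. However, the first entry of $\phi(x)=(2x_1^2+x_2^2,\ x_1^2+2x_2^2)$ is at most twice the second, so $X_{\{1,2\}}$ is empty. The loss does have minimizers, since Eq. (5) below reads

$$\mathcal L(x)=\mathcal L(0)-\tfrac{676}{5}+\|\phi(x)-z_{\{1\}}\|^2+\tfrac{38}{5}x_2^2 .$$

They are $(\pm\sqrt{26/5},\,0)$.

**Correction.** It is enough to replace $\Gamma$ by a smaller family.

**Proposition 3.2.** *Let $\Gamma'=\{\Xi:X_\Xi\neq\emptyset\text{ and }\Lambda_\Xi z_\Xi=\Delta_\Xi\}$. The global minimizers of $\mathcal L$ are exactly the elements of the sets $X_\Xi$ for which $\Xi$ maximizes $\|z_\Xi\|$ over $\Gamma'$.*

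The proof is in App. A.2.2. Since $\emptyset\in\Gamma'$, the zero solution needs no separate case.

## 4 Conclusion

In Sect. 2, we have read the power spectrum theorem of RE directly from the identity (2), which gives at once the existence of minimizers, their direction and the threshold on their amplitude. In Sect. 3, the vector form of this identity has shown that the estimate for overlapping passbands is the projection of the origin onto a polyhedron, and has corrected the pseudoinverse formula. Both arguments rely on $\phi$ being quadratic, so they do not cover the wavelet phase harmonic and ConvNet representations that RE study numerically.

## A Proofs

### A.1 Proof of Sect. 2

**Proposition 2.1.** *Let $\phi(x)=\|Ax\|^2$ with $A$ injective. Let $\lambda$ be the smallest eigenvalue of $S=A^TA$, and set $t=b-2\sigma^2\lambda$. The global minimizers of $\mathcal L$ are exactly the vectors $x$ such that $Sx=\lambda x$ and $\|Ax\|^2=\max(t,0)$.*

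*Proof.* We have

$$\phi(x+\epsilon)-\phi(y)=\big(\phi(x)-b\big)+2(Sx)\cdot\epsilon+\big(\phi(\epsilon)-\mathbb E[\phi(\epsilon)]\big).$$

As functions of $\epsilon$, the first term is constant, the second is odd, and the third is even with mean zero. They are thus orthogonal in $L^2$, and

$$\mathcal L(x)=\big(\phi(x)-b\big)^2+4\sigma^2\|Sx\|^2+\mathrm{Var}[\phi(\epsilon)].\tag{3}$$

Substituting $(\phi(x)-b)^2=(\phi(x)-t)^2-4\sigma^2\lambda\,x^TSx+b^2-t^2$ gives

$$\mathcal L(x)=\big(\phi(x)-t\big)^2+4\sigma^2\,x^TS(S-\lambda I_M)x+\text{constant}.$$

Since $\phi$ has range $[0,\infty)$, the first term is smallest exactly when $\phi(x)=\max(t,0)$. On the eigenspace of $S$ for an eigenvalue $\mu\ge\lambda>0$, the matrix $S(S-\lambda I_M)$ acts as $\mu(\mu-\lambda)$. The second term is therefore nonnegative, and zero exactly when $Sx=\lambda x$.

Both conditions hold at $x=\sqrt{\max(t,0)/\lambda}\;e$, where $e$ is a unit eigenvector for $\lambda$. Hence the minimizers are exactly the vectors satisfying both. ∎

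### A.2 Proofs of Sect. 3

Here $\phi(x)=\sum_ix_i^2\ell_i$ and $\sum_j\|S_jx\|^2=\sum_ix_i^2\|\ell_i\|^2$. The derivation of Eq. (3) did not use injectivity, so we may sum it over the $K$ coefficients:

$$\mathcal L(x)-\mathcal L(0)=\|\phi(x)\|^2-2\sum_i\Delta_ix_i^2.\tag{4}$$

Completing the square around any $z\in\mathbb R^K$ gives

$$\mathcal L(x)-\mathcal L(0)+\|z\|^2=\|\phi(x)-z\|^2+2\sum_ix_i^2\,(\ell_i\cdot z-\Delta_i).\tag{5}$$

#### A.2.1 The least-norm problem

**Proposition 3.1.** *The set $\mathcal P$ has a unique point $z^*$ of least norm. The loss attains its minimum, exactly at the vectors $x$ such that $\phi(x)=z^*$ and $x_i=0$ whenever $\ell_i\cdot z^*>\Delta_i$. Every local minimizer is global.*

*Proof.* Since $\ell_i\cdot\ell_k\ge0$ for all $i,k$, Eq. (4) gives

$$\mathcal L(x)-\mathcal L(0)\ge\sum_i\big(\|\ell_i\|^2x_i^4-2\Delta_ix_i^2\big).$$

No $\ell_i$ is zero, so this tends to $+\infty$ with $\|x\|$, and $\mathcal L$ attains its minimum.

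Let $v$ be any local minimizer, and set $z=\phi(v)$ and $r_i=\ell_i\cdot z-\Delta_i$. By Eq. (4), changing $v_i^2$ to $v_i^2+h$ changes the loss by $2hr_i+h^2\|\ell_i\|^2$. Small positive $h$ is always allowed, and small negative $h$ is allowed when $v_i\ne0$. Hence $r_i\ge0$ and $v_i^2r_i=0$ for every $i$.

For this $z$, the right-hand side of Eq. (5) is nonnegative for all $x$ and vanishes at $x=v$. So $v$ is a global minimizer and $\mathcal L(v)=\mathcal L(0)-\|z\|^2$. The global minimizers are exactly the zeros of that right-hand side, namely the $x$ with $\phi(x)=z$ and $x_i=0$ whenever $r_i>0$.

Finally, $z\in\mathcal P$ because every $r_i\ge0$. For any $z'\in\mathcal P$, Eq. (5) applied to $v$ and $z'$ gives

$$\|z'\|^2-\|z\|^2\ge\|z-z'\|^2.$$

Thus $z$ is the unique point of least norm in $\mathcal P$. ∎

#### A.2.2 The pseudoinverse formula

**Proposition 3.2.** *The global minimizers of $\mathcal L$ are exactly the elements of the sets $X_\Xi$ for which $\Xi$ maximizes $\|z_\Xi\|$ over $\Gamma'$.*

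*Proof.* If $\Xi\in\Gamma'$ and $x\in X_\Xi$, Eq. (5) with $z=z_\Xi$ gives $\mathcal L(x)=\mathcal L(0)-\|z_\Xi\|^2$. These sets $X_\Xi$ are nonempty and $\mathcal L$ attains its minimum, so it suffices to show that every global minimizer lies in one of them.

Let $x$ be a global minimizer and $\Xi=\{i:x_i\ne0\}$. If $\Xi=\emptyset$, then $x\in X_\emptyset$ and $\emptyset\in\Gamma'$. Otherwise, Prop. 3.1 gives $\Lambda_\Xi\phi(x)=\Delta_\Xi$. The vector $\phi(x)=\sum_{i\in\Xi}x_i^2\ell_i$ lies in the row space of $\Lambda_\Xi$, and $\Lambda_\Xi^+\Lambda_\Xi$ is the orthogonal projector onto that space. Therefore

$$z_\Xi=\Lambda_\Xi^+\Lambda_\Xi\,\phi(x)=\phi(x),$$

so that $x\in X_\Xi$ and $\Xi\in\Gamma'$. ∎
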